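\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\bar{A}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\sign}{\operatorname{sign}}

\title{\bfseries A Short Proof of the Convergence Rates for Online Distributed
Linear Estimation with Adversarial Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server estimates the mean of a random vector from scalar linear measurements
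sent by workers, some of whom are adversarial. Roy et al.\ (2026) stated
finite-time bounds for a two-timescale sign algorithm for this problem, for two
communication modes and three stepsize schedules. We give a short common proof
of all six rates. It treats the update as an uncorrupted subgradient step for
the $\ell_1$ loss of the data that the server holds. One use of the triangle
inequality then handles both the adversaries and the sampling error. The
constants of Roy et al.\ need a correction: their robustness constant $K$ must
multiply the whole bound, not only its first term. We prove the theorem with
this correction, and we show that no estimator satisfies the bounds as printed.
\end{abstract}

\section{Introduction}

In sensor networks and network tomography, no single node sees the whole signal,
and some nodes may lie about the part they do see. A basic model has one server
and $N$ workers. Worker $j$ samples $a_j^\top X$, where $X$ is a random vector
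and $a_j^\top$ is a row of a known matrix $A$. The server wants $\mu=\bE X$,
although up to $m$ workers report whatever they like. Its error is measured by
\[
  f(x):=N^{-1}\|A(x-\mu)\|_1 .
\]

Ganesh, Reiffers-Masson, and Thoppe \cite{ganesh} proposed an online algorithm
for this problem and proved that it converges almost surely under the recovery
condition of Fawzi, Tabuada, and Diggavi \cite{fawzi}. The main theorem of Roy
et al.\ \cite[Theorem~2.1]{roy} gives rates for it, of order $1/\sqrt n$ or
$\sqrt{\ln n/n}$ depending on the stepsizes. That theorem is the subject of this
paper. The relevant earlier arguments are of three kinds: \emph{drift
decomposition}, \emph{regret analysis}, and \emph{batch $\ell_1$ regression}.

Drift decomposition is the method of \cite{roy}, which contains the only earlier
analysis of these rates that we know of. The update is split into a corrupted
subgradient of $f$, a sign-mismatch error, and a martingale difference. The first
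part is compared with a true subgradient by means of an auxiliary ratio
inequality, and the second is bounded through an indicator of sign disagreement
\cite[Lemmas~3.3 and~3.5]{roy}. Later work of Paul et al.\ \cite{paul}, on smooth
nonconvex objectives, also separates an ideal drift from a sign-mismatch
residual.

Regret analysis, as in Zinkevich \cite{zinkevich}, rests on the fact that the
telescoping argument for projected subgradient descent survives when an
adversary changes the loss in every round. The stochastic, tail-averaged form of
the telescoping argument is in Nemirovski et al.\
\cite[Section~2.2]{nemirovski}. Both \cite{roy} and this paper use it.

In batch $\ell_1$ regression, the triangle inequality shows that a point which
fits corrupted data almost as well as the truth is close to the truth. This
estimate appears in Flores and Brice\~no-Arias \cite[Lemma~3.3]{flores}, who
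refine a still earlier one, and in Karmalkar and Price
\cite[Section~4]{karmalkar}.

\textbf{Key contributions:} We show that the last two ideas, neither of which is
ours, make the decomposition unnecessary. The update is never compared with a
subgradient of $f$, and the discontinuity of the sign function plays no role.
The two lemmas of \cite{roy} are replaced by the two displays that prove
Lemma~\ref{lem:key}, and the two communication modes are treated together. The
complete proof, in Section~\ref{s:proof}, invokes no result from the papers
above.

The inequalities printed in \cite[Theorem~2.1]{roy} cannot be proved verbatim,
because they are false: a factor $K$ is lost in their derivation. What we prove
is that theorem with the factor restored, and with two conventions of its proof
made explicit (Remark~\ref{rem:compare}). The assumptions on the model, the
schedules, the rates, and the numerical constants are unchanged.
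Section~\ref{s:necessity}, which the proof does not use, shows that each
correction is forced.

\section{Setup and Main Result}
\label{s:setup}

This section fixes the model and notation, both taken from \cite{roy}, and states
the theorem.

\textbf{Goal and Setup:} Let $X\in\bR^d$ have mean $\mu$, and let
$A\in\bR^{N\times d}$ have rows $a_1^\top,\dots,a_N^\top$. The workers in a fixed
unknown set $\cA\subseteq[N]$, with $|\cA|\le m$, are adversarial. In round
$t\ge0$, either every worker reports (\emph{synchronous} mode), or only worker
$i_{t+1}$ does (\emph{asynchronous} mode). The index $i_{t+1}$ is uniform on
$[N]$ and independent of the past. Write $Y_{t+1}(j)$ for the report of worker
$j$. An honest report is a copy of $a_j^\top X$, independent of the past and of
the other honest reports. Adversarial reports are unrestricted.

\textbf{Algorithm:} The server starts from $x_0\in\cX$ and $y_0=0\in\bR^N$, and
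sets
\begin{equation}
\label{e:alg}
  x_{t+1}=\Pi_\cX(x_t+\alpha_tg_t),\qquad
  y_{t+1}=(1-\beta_t)y_t+\beta_tZ_{t+1},
\end{equation}
where $\Pi_\cX$ is the Euclidean projection onto $\cX\subseteq\bR^d$. Let
\[
  h(x,y):=N^{-1}A^\top\sign(y-Ax),
\]
with the sign taken coordinatewise and $\sign(0)=0$. The table defines $g_t$ and
$Z_{t+1}$, as well as two constants that appear in the bounds. Here
$\ba:=\max_j\|a_j\|$, the norm $\|\cdot\|$ is Euclidean, and
$\bar\mu,\bar\sigma$ come from the assumptions below.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
 & Asynchronous & Synchronous\\
\hline
$g_t$ & $a_i\sign(y_t(i)-a_i^\top x_t)$ with $i=i_{t+1}$ & $h(x_t,y_t)$\\
$Z_{t+1}(j)$ & $NY_{t+1}(j)$ if $j=i_{t+1}$, and $0$ otherwise & $Y_{t+1}(j)$\\
$\Delta$ & $\ba\sqrt{d(\bar\sigma^2+\bar\mu^2)}$ & $\ba\bar\sigma\sqrt d$\\
$C_N$ & $2(N-m)/\sqrt N$ & $2(N-m)/N$\\
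\hline
\end{tabular}
\end{center}

\textbf{Assumptions:} For $T\subseteq[N]$, write
$\|u\|_{1,T}:=\sum_{j\in T}|u(j)|$. We keep the labels used in \cite{roy}.
\begin{itemize}
\item[$(\cA_1)$] For some $\bar\mu,\bar\sigma>0$, each coordinate of $X$ has mean
in $[-\bar\mu,\bar\mu]$ and variance at most $\bar\sigma^2$.
\item[$(\cA_2)$] $\|Ax\|_{1,S^c}>\|Ax\|_{1,S}$ whenever $x\ne0$ and $|S|=m$.
\item[$(\cA_4)$] $\cX$ is compact and convex, and $\mu\in\cX$.
\end{itemize}

\textbf{Main result:} Define
\[
  \eta:=\min_{|S|=m}\ \min_{\|x\|=1}\frac{\|Ax\|_{1,S^c}-\|Ax\|_{1,S}}{N},
  \qquad K:=1+\frac{2m\ba}{N\eta}.
\]
By $(\cA_2)$ and compactness of the sphere, $\eta>0$. Also put
\[
  D_\cX:=\max_{x\in\cX}\|x-x_0\|,\qquad
  E_0^y:=\max_{j\notin\cA}\big(\bE|y_0(j)-a_j^\top\mu|^2\big)^{1/2},\qquad
  \tx_k^n:=\frac{\sum_{t=k}^n\alpha_tx_t}{\sum_{t=k}^n\alpha_t}.
\]

\begin{theorem}
\label{thm:main}
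Assume $(\cA_1)$, $(\cA_2)$, and $(\cA_4)$. Let $r\in(0,1)$ and
$k=\lceil rn\rceil$. The following bounds hold in both modes.
\begin{enumerate}
\item If $n\ge3$, $\alpha_t\equiv1/\sqrt n$, and
$\beta_t\equiv\beta:=(\ln n-2\ln\ln n)/(2rn)\le1$, then
\[
  \bE f(\tx_k^n)\le\frac K{\sqrt n}\bigg[\frac{2D_\cX^2}{1-r}+\frac{\ba^2}2
  +\frac{40r(N-m)E_0^y}{N(1-r)}+C_N\Delta\sqrt{\frac{\ln n}{2r}}\bigg].
\]
\item If $n\ge1$, $\alpha_t\equiv1/\sqrt n$, and $\beta_t=1/(t+1)$, then
\[
  \bE f(\tx_k^n)\le\frac K{\sqrt n}\bigg[\frac{2D_\cX^2}{1-r}+\frac{\ba^2}2
  +\frac{C_N\Delta}{1-r}\Big(\frac1{\sqrt r}+2(1-\sqrt r)\Big)\bigg].
\]
\item If $n\ge1$, $\alpha_t=1/\sqrt{t+1}$, and $\beta_t=1/(t+1)$, then
\[
  \bE f(\tx_k^n)\le\frac K{\sqrt n}\cdot
  \frac{4D_\cX^2+(2\ba^2+4C_N\Delta)\ln(2/r)}{1-r}.
\]
\end{enumerate}
For the unnormalized synchronous update $g_t=Nh(x_t,y_t)$, the same bounds hold
with the displayed $D_\cX^2$ and $\ba^2$ replaced by $D_\cX^2/N$ and $N\ba^2$,
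and with $K$ and $\Delta$ unchanged.
\end{theorem}

\begin{remark}
\label{rem:compare}
\textbf{(Relation to the printed statement):} There are three differences from
\cite[Theorem~2.1]{roy}.
\begin{enumerate}
\item[(i)] There, $K$ multiplies only the $D_\cX^2$ term of each bound. The slip
is near the end of the proof of \cite[Theorem~3.1]{roy}: a one-step inequality is
multiplied by $K$, but two of its terms are left unscaled. The bounds agree when
$m=0$.
\item[(ii)] The condition $\beta\le1$ is absent from the statement there,
although the proof assumes $\beta<1$. It is automatic when $2rn\ge\ln n$, and so
for every $n\ge3$ when $r\ge1/5$.
\item[(iii)] The synchronous update is displayed there without the factor $1/N$,
but analyzed with it. Theorem~\ref{thm:main} covers both versions.
\end{enumerate}
\end{remark}

\section{Proof of Main Result}
\label{s:proof}

We begin with a bound that holds for any positive $(\alpha_t)$. Let
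\[
  \delta_t:=\max_{j\notin\cA}\bE|y_t(j)-a_j^\top\mu|,\qquad c:=2(N-m)/N .
\]
Put $s:=\sqrt N\Delta$ in the asynchronous mode and $s:=\Delta$ in the
synchronous mode, so that $cs=C_N\Delta$ in both.

\begin{theorem}
\label{thm:generic}
Under $(\cA_1)$, $(\cA_2)$, and $(\cA_4)$, for $0\le k\le n$,
\begin{equation}
\label{e:x}
  \Big[\sum_{t=k}^n\alpha_t\Big]\bE f(\tx_k^n)\le
  K\bigg[2D_\cX^2+\sum_{t=k}^n
  \Big(\frac{\alpha_t^2\ba^2}2+c\,\alpha_t\delta_t\Big)\bigg].
\end{equation}
Moreover, for $t\ge1$,
\begin{equation}
\label{e:y}
  \delta_t\le
  \begin{cases}
    (1-\beta)^tE_0^y+s\sqrt\beta & \text{if }\beta_\ell\equiv\beta\in(0,1],\\
    s/\sqrt t & \text{if }\beta_\ell=1/(\ell+1).
  \end{cases}
\end{equation}
\end{theorem}

The main result follows by substitution, which we carry out first.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $k\ge rn$ and $n-k+1\ge(1-r)n$. If $\alpha_t\equiv1/\sqrt n$ and
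$\bar\delta$ is the average of $\delta_k,\dots,\delta_n$, then \eqref{e:x} gives
\[
  \bE f(\tx_k^n)\le\frac K{\sqrt n}
  \Big[\frac{2D_\cX^2}{1-r}+\frac{\ba^2}2+c\sqrt n\,\bar\delta\Big].
\]
So only $c\sqrt n\,\bar\delta$ remains to be bounded in the first two statements.

\emph{Statement 1.} Let $\lambda:=\ln n-2\ln\ln n$. Since
$0\le\ln\ln n\le(\ln n)/e$, we have $\frac14\ln n\le\lambda\le\ln n$. Hence
$\sum_{t\ge k}(1-\beta)^t\le e^{-\beta rn}/\beta=2r\sqrt n\,(\ln n)/\lambda\le8r\sqrt n$.
By \eqref{e:y},
\[
  c\sqrt n\,\bar\delta\le\frac{16r(N-m)E_0^y}{N(1-r)}
  +C_N\Delta\sqrt{\frac{\ln n}{2r}},
\]
which is the claim with $16$ in place of $40$.

\emph{Statement 2.} By \eqref{e:y}, $\bar\delta\le s/\sqrt{rn}$. Thus
$c\sqrt n\,\bar\delta\le C_N\Delta/\sqrt r$, which is again better than claimed.

\emph{Statement 3.} Here $\alpha_t^2\le1/t$ and $\alpha_t\delta_t\le s/t$. Insert
these in \eqref{e:x}, together with
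\[
  \sum_{t=k}^n\frac1t\le1+\ln\frac nk\le2\ln\frac2r,\qquad
  \sum_{t=k}^n\alpha_t\ge\frac{(1-r)n}{\sqrt{n+1}}\ge\frac{(1-r)\sqrt n}2 .
\]

Finally, the unnormalized update is \eqref{e:alg} with stepsizes $N\alpha_t$, and
these give the same weights in $\tx_k^n$. Apply \eqref{e:x} with these stepsizes,
divide by $N$, and argue as above.
\end{proof}

It remains to prove Theorem~\ref{thm:generic}. Fix a set $S\supseteq\cA$ with
$|S|=m$, so that all $N-m$ workers in $S^c$ are honest.

\begin{lemma}
\label{lem:key}
For all $x\in\bR^d$ and $y\in\bR^N$,
\[
  (\mu-x)^\top h(x,y)\ge\frac{f(x)}K-\frac2N\|y-A\mu\|_{1,S^c}.
\]
\end{lemma}

\begin{proof}
Let $u:=A(x-\mu)$, $\xi:=y-A\mu$, and $G:=\|u\|_{1,S^c}-\|u\|_{1,S}$. Then
\[
  N(\mu-x)^\top h(x,y)=\big[(\xi-u)-\xi\big]^\top\sign(\xi-u)
  \overset{(a)}{\ge}\|\xi-u\|_1-\|\xi\|_1
  \overset{(b)}{\ge}G-2\|\xi\|_{1,S^c}.
\]
Step (a) uses $|\sign|\le1$. Step (b) is the triangle inequality: bound
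$|\xi(j)-u(j)|-|\xi(j)|$ below by $-|u(j)|$ for $j\in S$, and by
$|u(j)|-2|\xi(j)|$ for $j\in S^c$. Since $G\ge N\eta\|x-\mu\|$, we also have
\[
  Nf(x)=G+2\|u\|_{1,S}\le G+2m\ba\|x-\mu\|\le KG. \qedhere
\]
\end{proof}

\begin{remark}
\textbf{(Why no decomposition is needed):} Step (a) is the subgradient inequality
for the loss $x\mapsto\|Ax-y\|_1$. The adversaries influence which loss the
server holds, but $-Nh(x,y)$ is an exact subgradient of it whatever they do. Step
(b) is the batch estimate of \cite{flores,karmalkar}. It involves only values of
the loss, so signs never have to be compared.
\end{remark}

\begin{proof}[Proof of \eqref{e:x} in Theorem~\ref{thm:generic}]
In both modes, $\|g_t\|\le\ba$ and $\bE[g_t\mid x_t,y_t]=h(x_t,y_t)$. Let
$R_t:=\frac12\bE\|x_t-\mu\|^2$. Projection onto $\cX$ does not increase the
distance to $\mu$. Expanding the square and applying Lemma~\ref{lem:key}
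therefore gives
\[
  R_{t+1}\le R_t-\alpha_t\bE\big[(\mu-x_t)^\top h(x_t,y_t)\big]
  +\frac{\alpha_t^2\ba^2}2
  \le R_t-\frac{\alpha_t}K\bE f(x_t)+c\,\alpha_t\delta_t+\frac{\alpha_t^2\ba^2}2 .
\]
Sum over $k\le t\le n$, and use $R_k\le2D_\cX^2$, $R_{n+1}\ge0$, and the
convexity of $f$.
\end{proof}

\begin{proof}[Proof of \eqref{e:y} in Theorem~\ref{thm:generic}]
For honest $j$, the variables $Z_\ell(j)$, $\ell\ge1$, are IID with mean
$a_j^\top\mu$. Their variance is at most $N\ba^2\bE\|X\|^2$ in the asynchronous
mode and at most $\ba^2\bE\|X-\mu\|^2$ in the synchronous mode. By $(\cA_1)$, it
is at most $s^2$ in both.

If $\beta_\ell=1/(\ell+1)$, then $y_t(j)$ is the sample mean of
$Z_1(j),\dots,Z_t(j)$, so $\delta_t\le s/\sqrt t$. If $\beta_\ell\equiv\beta$,
then
\[
  y_t(j)-a_j^\top\mu=(1-\beta)^t\big(y_0(j)-a_j^\top\mu\big)
  +\sum_{\ell=1}^t\beta(1-\beta)^{t-\ell}\big(Z_\ell(j)-a_j^\top\mu\big).
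\]
The sum is centered, with variance at most $s^2\beta/(2-\beta)\le s^2\beta$, so
its expected absolute value is at most $s\sqrt\beta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Necessity of the Corrections}
\label{s:necessity}

We now justify the changes listed in Remark~\ref{rem:compare}. We first refute
the printed bounds, and then show that none of the remaining changes can be
undone.

\subsection{Failure of the Printed Bounds}

For $\varepsilon\in(0,1]$, take $N=5$, $d=2$, $m=1$, and
\begin{equation}
\label{e:A}
  A=\begin{pmatrix}1&1&0&0&\varepsilon\\0&0&1&1&1\end{pmatrix}^{\!\top}.
\end{equation}
Write $p=|x(1)|$, $q=|x(2)|$, and $w=|\varepsilon x(1)+x(2)|$. Depending on $S$,
the difference $\|Ax\|_{1,S^c}-\|Ax\|_{1,S}$ equals $2q+w$, $2p+w$, or $2p+2q-w$.
Since $|\varepsilon p-q|\le w\le\varepsilon p+q$, each of these is at least
$\varepsilon p+q\ge\varepsilon\|x\|$. The first equals $\varepsilon$ at
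$x=(1,0)$. So $(\cA_2)$ holds, $N\eta=\varepsilon$, $1\le\ba\le\sqrt2$, and
$2/\varepsilon\le K\le4/\varepsilon$.

\begin{theorem}
\label{thm:lower}
For each $n\ge1$ and either mode, there are two instances with the following
properties. They satisfy $(\cA_1)$, $(\cA_2)$, and $(\cA_4)$, share
$A,\cX,x_0,\bar\mu,\bar\sigma$, and have
\[
  N=5,\quad m=1,\quad D_\cX=1,\quad \ba\le\sqrt2,\quad E_0^y\le1,\quad
  K\le4n^{1/4},\quad\Delta\le3n^{1/4}.
\]
Every estimator $\hat x$ based on the first $n$ rounds has
$\bE f(\hat x)\ge1/10$ on at least one of them.
\end{theorem}

For fixed $r$, every bound printed in \cite[Theorem~2.1]{roy} is
$O(n^{-1/4}\sqrt{\ln n})$ on these instances. Hence all three fail for large $n$,
in both modes and under either normalization. Moreover, the error is at least
$K\Delta/(120\sqrt n)$, so the product $K\Delta$ in Theorem~\ref{thm:main} is
unavoidable.

\begin{proof}
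We use Le Cam's two-point method; see \cite[Chapter~2]{tsybakov}. Take
\eqref{e:A} with $\varepsilon=n^{-1/4}$. Let $\cX$ be the closed unit ball,
$x_0=0$, $\bar\mu=1$, and $\bar\sigma=n^{1/4}$. In instance $\theta\in\{0,1\}$,
let $X\sim\cN((\theta,0),\bar\sigma^2I)$. The listed parameter bounds follow
directly.

In both instances, worker 1 sends independent $\cN(1,\bar\sigma^2)$ samples and
worker 2 sends independent $\cN(0,\bar\sigma^2)$ samples. Thus the adversary is
worker 1 when $\theta=0$, and worker 2 when $\theta=1$. Only the reports of
worker 5 depend on $\theta$. There are at most $n$ of them, each with law
$\cN(\varepsilon\theta,(1+\varepsilon^2)\bar\sigma^2)$. The laws $P_0,P_1$ of the
server's observations therefore satisfy
$\mathrm{KL}(P_0\|P_1)\le n\varepsilon^2/(2\bar\sigma^2)=1/2$. Pinsker's
inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives
$\int\min(dP_0,dP_1)=1-\mathrm{TV}\ge1/2$.

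Let $f_\theta$ be the objective in instance $\theta$. The first two rows of $A$
give $f_0(x)+f_1(x)\ge\frac25(|x(1)|+|x(1)-1|)\ge\frac25$ for every $x$. Hence
$\bE_0f_0(\hat x)+\bE_1f_1(\hat x)\ge\frac25\cdot\frac12=\frac15$.
\end{proof}

\subsection{The Remaining Changes}

\textbf{The factor $K$ on $\ba^2$:} Use the asynchronous mode and the stepsizes
of Statement~2. Take $d=1$, $N=2m+1\ge3$, and $a_j=a>0$ for all $j$, so that
$K=2m+1$. Let $X\equiv0$, $\cX=[0,1]$, $x_0=0$, and $\bar\mu=\bar\sigma=1/n$. Let
$m$ adversaries always send the value $an$.

Define a walk $(V_t)$, not depending on $n$, with $V_0=0$. Set $V_{t+1}=V_t+1$ if
$i_{t+1}$ is an adversary that has reported before, and
$V_{t+1}=\max\{V_t-1,0\}$ otherwise. Then $x_t=aV_t/\sqrt n$ for $t\le n$,
provided that $\max_{t\le n}V_t\le\sqrt n/a$. Once all adversaries have reported,
$(V_t)$ is a reflected random walk whose stationary law is geometric with mean
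$m$. Apply the ergodic theorem to $V_t^2$ and to $V_t$. Almost surely,
$V_t^2/t\to0$, so the proviso holds for large $n$, and the average of
$V_k,\dots,V_n$ tends to $m$. By Fatou's lemma,
\[
  \liminf_{n\to\infty}\sqrt n\,\bE f(\tx_k^n)\ge a^2m=(K-1)\ba^2/2 .
\]
Here $D_\cX=1$, $\Delta\to0$, and $a$ is arbitrary. So the coefficient $K/2$ of
$\ba^2$ cannot be lowered below $(K-1)/2$.

\medskip
\textbf{The factor $K$ on $E_0^y$:} Use the synchronous mode, the stepsizes of
Statement~1, and \eqref{e:A} with $\varepsilon$ fixed. For $M>0$, let
$X\equiv x_0=(0,-M)$, $\cX=[0,1]\times\{-M\}$, and $\bar\sigma=1/n$. Then
$E_0^y=M$. Worker 1 is adversarial and always sends $2/\beta$. For $t\ge1$, the
combined contribution of workers 1 and 2 to the first coordinate of $g_t$ is then
nonnegative.

Write $z_t=x_t(1)$, $\gamma=\varepsilon/(5\sqrt n)$, and
$b_t=\min\{1,M(1-\beta)^t/\varepsilon\}$. Worker 5 contributes $\gamma$ to the
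step of $z_t$ when $z_t<b_t$, and never less than $-\gamma$. Thus
$z_{t+1}\ge\min\{z_t+\gamma,b_t-\gamma\}$ for $t\ge1$. As $(b_t)$ is
nonincreasing, induction gives $z_t\ge\min\{(t-1)\gamma,b_t-\gamma\}$. For large
$n$ and $t\ge k$, this reads $z_t\ge M(1-\beta)^t/\varepsilon-\gamma$. Since
$\sum_{t=k}^n(1-\beta)^t\sim2r\sqrt n$, $f(x)\ge\frac25x(1)$, and
$K\le4/\varepsilon$,
\[
  \liminf_{n\to\infty}\sqrt n\,f(\tx_k^n)\ge\frac{rKE_0^y}{5(1-r)}-1 .
\]
Because $M$ is arbitrary, the coefficient of $E_0^y$ must grow linearly in $K$.

\medskip
\textbf{A restriction on $\beta$:} Take $N=d=1$, $m=0$, $a_1=1$, $\cX=[0,2]$,
$x_0=1$, and $X\equiv\bar\mu=\bar\sigma=1/n$. Choose $r=(\ln n-2\ln\ln n)/(6n)$,
so that $\beta=3$ and $y_t=(1-(-2)^t)/n$ in both modes. For $t\ge\log_2n+2$, the
value $y_t$ lies alternately above and below $\cX$, so consecutive steps of
$(x_t)$ cancel. Hence $\max_{t\le n}|x_t-1|=O(\ln n/\sqrt n)$ and
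$f(\tx_k^n)\to1$. The bound in Statement~1 tends to $0$, so it cannot hold for
unrestricted $\beta$.

\medskip
\textbf{The factor $N$ for the unnormalized update:} Take $d=1$, $m=0$, $a_j=1$
for all $j$, $X\equiv0$, $\cX=[-1,1]$, $x_0=\bar\sigma=1/n$, and the stepsizes of
Statement~2. For $n>N^2$, the iterates alternate between $1/n$ and
$1/n-N/\sqrt n$. Thus $\sqrt n\,f(\tx_k^n)\to N/2=N\ba^2/2$, which matches the
last assertion of Theorem~\ref{thm:main}.

\section{Conclusions and Future Directions}

The rates of \cite{roy} follow from the triangle inequality, a telescoping sum,
and the variance of an average. The adversaries cost one overall factor $K$, and
this factor cannot be confined to the initial-distance term. Our lower bound
concerns one family of matrices. It would be useful to determine, for each fixed
$A$, the best constant that any estimator can attain.

\end{document}
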